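# A Short Proof of Tu's Formula for the Possibly Efficient Set of an Interval Multiple Objective Linear Program with a Fixed Constraint Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a multiple objective linear program with a fixed constraint matrix, interval objective coefficients and an interval right-hand side, Tu expressed the possibly efficient set as a finite union indexed by minimal supports of extreme multipliers. We give a short, self-contained proof of this formula. It applies Farkas' lemma once and then minimizes a sum of square roots. It needs no results on interval linear systems, vertices of polyhedra or efficient sets of ordinary multiple objective programs. With the constraint matrix still fixed, the same proof covers any compact set of objective matrices and any set of right-hand sides. Tu's inclusion and sufficient condition for an interval constraint matrix also follow.

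**Keywords:** interval multiple objective linear programming; possibly efficient set; extreme point; Farkas' lemma

**MSC:** 90C29; 90C05

## 1. Introduction

When the data of a multiple objective linear program are known only to lie in given ranges, one would like to describe all the points that are efficient for at least one choice of the data. We consider the family of problems

$$\text{“maximize” } Cx \quad\text{subject to}\quad Ax\le b,\qquad A\in IA,\ \ C\in IC,\ \ b\in ib. \tag{1}$$

Here $x\in R^n$, inequalities are componentwise, and $IA\subseteq R^{m\times n}$, $IC\subseteq R^{k\times n}$ and $ib\subseteq R^m$ are non-empty. If these three sets are given by lower and upper bounds on each entry, (1) is an *interval multiple objective linear programming* (IMOLP) problem.

A point $x$ with $Ax\le b$ is *efficient* for the scenario $(A,C,b)$ if $Ax'\le b$ and $Cx'\ge Cx$ together imply $Cx'=Cx$. The *possibly efficient set* $E_p$ consists of the points that are efficient for some scenario. We write $a_i$ for the $i$-th row of $A$ and put $e=(1,\dots,1)^T\in R^k$.

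For a single scenario, the description of efficiency by multipliers goes back to Evans and Steuer [3] and Isermann [7]. Interval objectives were studied by Bitran [2] and by Inuiguchi and Sakawa [6], and a varying right-hand side by Tu [11]. For one objective and a fixed constraint matrix, Garajová and Hladík [5] described the optimal set exactly by a decomposition based on complementary slackness. Rada, Hladík and Garajová [10] used linear programming duality to test whether a given point is optimal in some scenario.

The result we reprove is the main theorem of Tu [12, Property 2.7], a formula for $E_p$ in an IMOLP problem with a fixed constraint matrix. The proof in [12] has four stages:

1. The Oettli–Prager theorem [8] shows that the multipliers of all scenarios together form a polyhedron.
2. Two results of [11] attach to each efficient point a minimal index set of the multiplier polyhedron of its own scenario.
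3. An adaptation of a proof in [11] transfers this index set to the polyhedron of stage 1.
4. Complementary slackness for a weighted-sum program gives the converse.

Our proof omits stage 1 and never constructs the extreme points or minimal index sets of individual scenarios. We take any multiplier supplied by Farkas' lemma and obtain the required extreme point from it by one minimization. This uses only the fact that the multipliers form a closed subset of the non-negative orthant, so it also works when that set is not convex.

The tools are classical. Farkas' lemma [4] is proved below by a standard induction, in the form given by Bartl [1], and is applied as in [3,7]. Minimizing $\sum_j |q_j|^s$ with $0<s<1$ to reach an extreme point is a familiar device in sparse optimization; see, for example, Peng, Yue and Li [9]. Our converse is the weak duality computation that underlies stage 4. What is new is the shorter route to Tu's formula and the wider class of data that it covers.

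## 2. The Possibly Efficient Set of Problem (1)

### 2.1. A General Case

In this subsection we assume only that **$IA$ and $IC$ are compact**. The set $ib$ is arbitrary. Every IMOLP problem satisfies these assumptions.

The set of multipliers, denoted by $\bar L(IA,IC)$ in [12], is

$$M=\left\{(y,z)\in R^m\times R^k \;\middle|\; y\ge0,\ z\ge 0,\ y^TA=(e+z)^TC \text{ for some } A\in IA,\ C\in IC\right\}.$$

A point of $M$ is *extreme* if it is not of the form $tq^1+(1-t)q^2$ with $0<t<1$ and distinct $q^1,q^2\in M$. Following [12], let

- $I_+(p)=\{i\in\{1,\dots,m\}\mid y_i>0\}$ for $p=(y,z)\in M$;
- $T_1=\{I_+(p)\mid p \text{ is an extreme point of } M\}$;
- $T_2$ be the family of inclusion-minimal members of $T_1$.

For $I\subseteq\{1,\dots,m\}$, let

$$S(I)=\left\{x\in R^n \;\middle|\; \text{for some } A\in IA \text{ and } b\in ib,\ \ Ax\le b \text{ and } a_ix=b_i \text{ for all } i\in I\right\}.$$

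We need two auxiliary properties. The first is Farkas' lemma, whose proof is included to keep the paper self-contained.

**Property 2.1.** *Let $g,v_1,\dots,v_N$ be row vectors of length $n$. Suppose that $gd\le0$ whenever $v_id\le 0$ for all $i$. Then $g$ is a non-negative linear combination of $v_1,\dots,v_N$.*

**Proof.** We use induction on $N$. If $N=0$, the hypothesis gives $g=0$. Let $N\ge1$. If the hypothesis still holds after $v_N$ is deleted, induction applies. Otherwise there is $u$ with $gu>0$ and $v_iu\le0$ for $i<N$. The hypothesis forces $v_Nu>0$, and we scale $u$ so that $v_Nu=1$.

For a row $w$ and a column $d$, put $w'=w-(wu)v_N$ and $d'=d-(v_Nd)u$. Then $w'd=wd'$ and $v_Nd'=0$. So if $v_i'd\le0$ for all $i<N$, then $v_id'\le0$ for all $i\le N$, and hence $g'd=gd'\le0$. By induction, $g'=\sum_{i<N}\lambda_iv_i'$ with all $\lambda_i\ge0$. This reads

$$g=\sum_{i<N}\lambda_iv_i+\Big(gu-\sum_{i<N}\lambda_i\,v_iu\Big)v_N,$$

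and the last coefficient is positive. □

The second property passes from an arbitrary multiplier directly to a member of $T_2$.

**Property 2.2.** *For every $p\in M$ there is $I\in T_2$ with $I\subseteq I_+(p)$.*

**Proof.** The set $M$ is closed. Indeed, along a convergent sequence in $M$, the associated pairs $(A,C)$ have a subsequence converging in $IA\times IC$, and the defining conditions pass to the limit. Hence

$$F=\{(y,z)\in M\mid y_i=0 \text{ for all } i\notin I_+(p)\}$$

is closed, and it contains $p$. On the non-negative orthant, the function

$$\varphi(q)=\sqrt{q_1}+\dots+\sqrt{q_{m+k}}$$

is continuous and strictly concave, and it has bounded sublevel sets. It therefore attains its minimum over $F$ at some point $q$.

Suppose that $q=tq^1+(1-t)q^2$ with $0<t<1$ and distinct $q^1,q^2\in M$. Being non-negative, $q^1$ and $q^2$ vanish wherever $q$ does, so both lie in $F$. Then

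$$\varphi(q)>t\varphi(q^1)+(1-t)\varphi(q^2)\ge\varphi(q),$$

a contradiction. Thus $q$ is extreme in $M$. The set $I_+(q)\subseteq I_+(p)$ belongs to the finite family $T_1$, so it contains a member of $T_2$. □

We can now prove the main result.

**Property 2.3 (Tu's formula).** *If $IA$ and $IC$ are compact, then*

$$E_p\subseteq\bigcup_{I\in T_2}S(I). \tag{2}$$

*If, in addition, $IA$ consists of a single matrix, then*

$$E_p=\bigcup_{I\in T_2}S(I). \tag{3}$$

**Proof.** Let $x$ be efficient for a scenario $(A,C,b)$, and put $J=\{i\mid a_ix=b_i\}$. Suppose that $a_id\le0$ for $i\in J$ and $-Cd\le0$. Then $A(x+td)\le b$ for small $t>0$, so efficiency gives $Cd=0$, and in particular $e^TCd\le0$. Property 2.1 therefore applies to $g=e^TC$, the rows $a_i$ with $i\in J$, and the rows of $-C$. It gives

$$e^TC=y^TA-z^TC,\qquad y\ge0,\quad z\ge0,\quad y_i=0 \text{ for } i\notin J.$$

Thus $(y,z)\in M$, and Property 2.2 yields $I\in T_2$ with $I\subseteq J$. Hence $x\in S(I)$, which proves (2).

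Now let $IA=\{A\}$, $I\in T_2$ and $x\in S(I)$, and take $b\in ib$ as in the definition of $S(I)$. Since $I\in T_2$, there are $C\in IC$ and $y,z\ge0$ such that $y^TA=(e+z)^TC$ and $y$ vanishes outside $I$. Then $y^TAx=y^Tb$, so every $x'$ with $Ax'\le b$ satisfies

$$(e+z)^T(Cx'-Cx)=y^T(Ax'-b)\le0. \tag{4}$$

All components of $e+z$ are positive, so $Cx'\ge Cx$ forces $Cx'=Cx$. Hence $x\in E_p$, which proves (3). □

For interval data, (2) and (3) are Properties 2.6 and 2.7 of [12]. The hypothesis $E_p\neq\varnothing$ made there is not needed. The assertion that $E_p\ne\varnothing$ implies $T_2\ne\varnothing$ is contained in (2).

The constraint matrix was fixed only so that the point $x$ and the multiplier $(y,z)$ would refer to the same $A$. Tu's sufficient condition for a varying matrix [12, Property 2.8 and Corollary 2.9] guarantees this in another way. Call $I\subseteq\{1,\dots,m\}$ *strongly feasible* if, for every $A\in IA$, there are $C\in IC$ and $y,z\ge0$ such that $y^TA=(e+z)^TC$ and $y$ vanishes outside $I$.

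**Corollary 2.4.** *Let $IA$ and $IC$ be compact. If $I$ is strongly feasible, then $S(I)\subseteq E_p$. If every $I\in T_2$ with $S(I)\neq\varnothing$ is strongly feasible, then (3) holds.*

**Proof.** Given $x\in S(I)$, take $A$ and $b$ from the definition of $S(I)$, and then take $C$, $y$ and $z$ from strong feasibility. Inequality (4) holds as before, so $x\in E_p$. The second assertion follows from the first and (2). □

**Remark 2.1.** Equality (3) can fail for an interval constraint matrix. Take $m=n=k=1$, $IA=[-1,1]$ and $IC=ib=\{1\}$. Then $M=\{(y,z)\mid z\ge0,\ y\ge1+z\}$ and $T_2=\{\{1\}\}$. We have $S(\{1\})=\{x\mid |x|\ge1\}$, whereas $E_p=[1,\infty)$.

**Remark 2.2.** Every proof of (3) also proves Farkas' lemma. Take the single scenario in which $A$ has rows $v_1,\dots,v_N$, $C=g$ and $b=0$. The hypothesis of Property 2.1 says that $0\in E_p$. By (3), $M$ is then non-empty, so $(1+z)g=y^TA$ for some $y,z\ge0$.

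### 2.2. A Special Case

Interval structure played no part above. Its use is to make the sets in (3) explicit for computation. Let

$$IA=\{A\},\qquad IC=\{C\mid \underline C\le C\le\bar C\},\qquad ib=\{b\mid\underline b\le b\le\bar b\}. \tag{5}$$

The first formula below is the fixed-matrix case of [12, Property 2.4], and we verify it directly.

**Property 2.5.** *For the data (5),*

$$M=\{(y,z)\ge0\mid (e+z)^T\underline C\le y^TA\le(e+z)^T\bar C\},$$

$$S(I)=\{x\in R^n\mid Ax\le\bar b,\ \ a_ix\ge\underline b_i \text{ for all } i\in I\}.$$

*In particular, $E_p$ is a finite union of convex polyhedra.*

**Proof.** Fix $z\ge0$. The $j$-th entry of $(e+z)^TC$ depends only on the $j$-th column of $C$. As that column varies, the entry takes exactly the values between the $j$-th entries of $(e+z)^T\underline C$ and $(e+z)^T\bar C$. The columns vary independently, which gives the first formula.

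Every point of $S(I)$ satisfies the inequalities in the second formula, because $\underline b\le b\le\bar b$. Conversely, if $x$ satisfies them, put $b_i=\max\{a_ix,\underline b_i\}$ for each $i$. Then $b\in ib$, $Ax\le b$, and $a_ix=b_i$ for $i\in I$. The last assertion follows from (3). □

**Remark 2.3.** Property 2.5 needs no sign restriction on $x$. To treat the constraints $A^1x\le b^1$, $x\ge0$, where $A^1$ has $m_2$ rows, append the rows $-x_j\le0$ with right-hand side fixed at zero. This gives

$$S(I)=\left\{x\ge0 \;\middle|\; A^1x\le\bar b^1,\ \ a^1_ix\ge\underline b^1_i\ \ (i\in I,\ i\le m_2),\ \ x_j=0\ \ (m_2+j\in I)\right\}.$$

The corresponding formula in [12, Property 2.10] also imposes $x_j=0$ when $m_2+j\notin I$, which would leave no point other than the origin. That condition comes from a sign slip in the slack form of $-x_j\le0$ and should be deleted. The slip does not affect (3).

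## 3. Conclusions

Tu's formula follows from three short steps. Farkas' lemma gives a multiplier supported on the active constraints. Minimizing a sum of square roots gives an extreme multiplier without enlarging that support. Inequality (4) gives the converse.

For a fixed constraint matrix, the formula thus holds for every compact set of objective matrices and every set of right-hand sides. This includes finite lists of objective matrices and objective coefficients that depend on one another. In this generality the formula describes $E_p$, but we do not claim a method for computing $T_2$. For interval objectives and right-hand sides, Property 2.5 recovers the polyhedron on which the computation in [12] is based.

## References

1. D. Bartl, A very short algebraic proof of the Farkas Lemma. *Math. Methods Oper. Res.* **2012**, 75, 101–104.
2. G.R. Bitran, Linear multiple objective problems with interval coefficients. *Management Science* **1980**, 26, 694–706.
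3. J.P. Evans and R.E. Steuer, A revised simplex method for linear multiple objective programs. *Math. Program.* **1973**, 5, 54–72.
4. J. Farkas, Theorie der einfachen Ungleichungen. *J. Reine Angew. Math.* **1902**, 124, 1–27.
5. E. Garajová and M. Hladík, On the optimal solution set in interval linear programming. *Comput. Optim. Appl.* **2019**, 72, 269–292.
6. M. Inuiguchi and M. Sakawa, Possible and necessary efficiency in possibilistic multiobjective linear programming problems and possible efficiency test. *Fuzzy Sets and Systems* **1996**, 78, 231–241.
7. H. Isermann, Proper efficiency and the linear vector maximum problem. *Oper. Res.* **1974**, 22, 189–191.
8. W. Oettli and W. Prager, Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.* **1964**, 6, 405–409.
9. J. Peng, S. Yue and H. Li, NP/CLP equivalence: a phenomenon hidden among sparsity models for information processing. arXiv:1501.02018, **2015**.
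10. M. Rada, M. Hladík and E. Garajová, Testing weak optimality of a given solution in interval linear programming revisited: NP-hardness proof, algorithm and some polynomial cases. arXiv:1712.00350, **2017**.
11. T.V. Tu, Optimization over the efficient set of a parametric multiple objective linear programming problem. *European J. Oper. Res.* **2000**, 122, 570–583.
12. T.V. Tu, Finding all possibly efficient solutions of an interval multiple objective linear programming problem. *Preprints* **2025**, doi:10.20944/preprints202403.1314.v3.
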